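# The Price of Smoothing in Decentralized Q-Learning for POMDPs: Landau's Constants and Safe Lags

Claude

*Autonomous unpublished manuscript*

***Abstract*—Belief-based Q-learning averages each update over the Baum–Welch posterior of two successive hidden states, omitting the backward pass. We ask how the learned parameters fluctuate when part of that pass is kept. We study decentralized multi-task Greedy-GQ on finite POMDPs with known models and target policies defined on the hidden state, in the small step-size limit near a smooth stable equilibrium. For exactly representable Q-functions, we find the worst-case ratio of the steady-state covariance to that of the fully observed algorithm, for every lag distribution with finite mean. For a fixed lag $L$ it is the square of Landau's constant, which grows as $\pi^{-2}\log^2L$. It equals one exactly when the tail probabilities of the lag form a positive definite sequence, as they do for zero, uniform and geometric lags. For lags of at most $L$ chosen from the data, it is $(1+o(1))L/4$. Without exact representability, the bound for lag distributions acquires an additive term, whose coefficient is sharp for finitely supported distributions.**

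## I. Introduction

Temporal-difference learning needs the two states at the ends of a transition, and a *partially observable Markov decision process* (POMDP) shows neither. Stanković, Beko and Stanković [1] combine Greedy-GQ [2] with consensus and average each update over the *joint posterior* of these states. An earlier scheme used a product of marginals [3].

The posterior in [1] is the Baum–Welch quantity $\xi_t$ [4] without its backward factor, so later observations are never used to interpret a transition. They can matter greatly. If the state is revealed one step late, the update replaces the new state by the model's forecast, whereas waiting one step would recover the fully observed update. It is therefore natural to *smooth*. Waiting leaves the mean dynamics unchanged and reconstructs every update more accurately. We ask: *how much noisier than the fully observed algorithm can a smoothed algorithm be, and which ways of waiting are safe?*

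Fixed-lag smoothing is a standard technique [5]. Its bias and particle error relative to the full smoother are bounded in [6] under strong mixing, and [7] selects the lag by a variance threshold. Those works study the approximation of a posterior, while our concern is the sampling variance of accumulated exact posterior means. Geyer [8] showed, for Markov chain Monte Carlo, that conditioning can increase an asymptotic variance. We know of no earlier determination of this increase for smoothers.

Under assumptions (A1)–(A3) below, the contributions are:

a) the exact worst-case covariance ratio for every lag distribution with finite mean, when the Q-functions are exactly representable (Theorem 1);

b) in the same case, its identification with Landau's constants for fixed lags, and a characterization of the distributions that never increase the covariance (Corollary 1);

c) in the same case, the sharp growth rate $L/4$ for data-dependent lags, attained by the stopping rule of [7] (Theorem 2);

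d) an additive bound for inexact approximation (Theorem 3).

We borrow Gordin's martingale decomposition [9], the weak convergence method [10], and classical results of Landau [11] and Fejér [12]. The new step is to show that the smoothing problem is equivalent to an extremal problem for bounded analytic functions.

We treat the known-model option of [1], with the target action selected separately at each hidden state. The upper bounds do not cover simultaneous model identification or the belief-averaged greedy rule [1, (11)]. The lower bounds use a single action, so they hold for every target rule. They place no limit on the number of states.

## II. Problem Definition

### A. General Setting

Each of $N$ agents has a POMDP with finite sets of states, actions, observations and rewards, and a discount factor $\gamma\in(0,1)$. We omit the agent index $i$ when possible. The observation $y_t$ is drawn given the state $s_t$. The action $a_t$ is drawn from a fixed *behavior policy* given $y_t$, and the pair $(s_{t+1},R_{t+1})$ is drawn given $(s_t,a_t)$. Put $x_t=(y_t,a_t,R_t)$ and

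$$\mathcal X_t=\sigma(x_k:k\le t),\qquad \mathcal G_t=\sigma(s_k,x_k:k\le t).$$

(A1) The agents' processes are mutually independent and stationary on $t\in\mathbb Z$. Each state chain is irreducible and aperiodic, and each agent knows its model.

We write $E_t=E\{\cdot\mid\mathcal X_t\}$ and $\Delta_t=E_t-E_{t-1}$. The $\Delta_t$ are mutually orthogonal projections in $L^2$. For a scalar random variable, $\|\cdot\|$ is the $L^2$ norm.

### B. Update Directions

Let $Q_\theta(s,a)=\theta^T\phi(s,a)$, where $\theta=(\bar\theta,\tilde\theta)$ consists of a *shared* and a *task-specific* block. Given a target policy $\pi_\theta(a|s)$, for example a greedy or Gibbs policy, define

$$\phi_t=\phi(s_t,a_t),\qquad \hat\phi_t=\sum_a\pi_\theta(a|s_t)\phi(s_t,a),\qquad \delta_t=R_t+\gamma\hat\phi_t^T\theta-\phi_{t-1}^T\theta .$$

With an auxiliary vector $w$, the Greedy-GQ direction of transition $t$ is

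$$F_t(\theta,w)=\begin{bmatrix}\delta_t\phi_{t-1}-\gamma\hat\phi_t\phi_{t-1}^Tw\\ (\delta_t-\phi_{t-1}^Tw)\phi_{t-1}\end{bmatrix}.\tag{1}$$

Its mean is denoted by $\bar F(\theta,w)$.

## III. HMM Smoothing

A *schedule* specifies the fraction $\rho_{t,k}\ge0$ of transition $t-k$ that is processed at time $t$. We require that $\rho_{t,k}$ be a time-invariant function of $(x_t,x_{t-1},\dots)$ and that $\sum_{k\ge0}\rho_{t+k,k}=1$. Two classes are considered:

1) *Profiles:* $\rho_{t,k}=\rho_k$ is a deterministic probability distribution with finite mean.

2) *Adaptive schedules with maximal lag $L$:* $\rho_{t,k}$ may depend on the data and vanishes for $k>L$.

The *smoothed direction* is

$$F_t^\rho(\theta,w)=\sum_{k\ge0}\rho_{t,k}\,E_tF_{t-k}(\theta,w).\tag{2}$$

The profile $\rho_0=1$ gives the average over the joint posterior used in [1]. For every schedule, stationarity gives

$$EF_t^\rho=E\Big\{F_0\sum_k\rho_{k,k}\Big\}=\bar F .$$

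The fraction of transition $t-k$ still unprocessed just before time $t$ is $c_{t,k}=1-\sum_{j<k}\rho_{t-k+j,j}$. It is $\mathcal X_{t-1}$-measurable, and

$$c_{t,0}=1,\qquad \rho_{t,k}=c_{t,k}-c_{t+1,k+1}.\tag{3}$$

For a profile, $c_{t,k}=c_k=\sum_{j\ge k}\rho_j$, which is a summable sequence.

## IV. Algorithm

### A. Local Updates and Consensus

Fix task weights $q^i>0$, a step size $\mu$ and a step-size ratio $\kappa>0$. Agent $i$ computes

$$\begin{bmatrix}\theta'^i_t\\ w^i_t\end{bmatrix}=\begin{bmatrix}\theta^i_{t-1}\\ w^i_{t-1}\end{bmatrix}+\mu\begin{bmatrix}q^iI&0\\0&\kappa I\end{bmatrix}F^{i,\rho}_t(\theta^i_{t-1},w^i_{t-1}).\tag{4}$$

It then sets $\bar\theta^i_t=\sum_ja_t^{ij}\bar\theta'^j_t$ and $\tilde\theta_t^i=\tilde\theta'^i_t$. The *fully observed algorithm* uses $F^i_t$ in place of $F_t^{i,\rho}$.

(A2) The matrices $A_t=[a_t^{ij}]$ are deterministic and doubly stochastic. The products $A_t\cdots A_k$ converge to $N^{-1}\mathbf 1\mathbf 1^T$ geometrically in $t-k$, uniformly in $k$.

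### B. Global Model

Let $X_t$ collect the network average of the $\bar\theta^i_t$, all the $\tilde\theta_t^i$, and all the $w_t^i$. Consensus preserves the average, so there are constant matrices $K_i$ with

$$X_t=X_{t-1}+\mu\sum_iK_iF_t^{i,\rho}(\theta^i_{t-1},w^i_{t-1}).\tag{5}$$

We write $F^i_t(X)$ for $F^i_t$ evaluated at the components $(\bar\theta,\tilde\theta^i,w^i)$ of $X$. The mean field $\sum_iK_i\bar F^i(X)$ is the same for all schedules.

## V. Covariance Analysis

### A. Assumptions; Diffusion Limit

(A3) The mean field vanishes at $X^*$, the directions (1) are twice continuously differentiable near $X^*$, and the Jacobian $J$ of the mean field at $X^*$ is Hurwitz.

For a greedy policy, the smoothness condition holds when the greedy action at $X^*$ is unique in every state.

Call the problem *exact* if, at $X^*$, every agent has $w=0$ and $E\{\delta_t\mid s_{t-1},a_{t-1}\}=0$. For greedy policies, this is the equilibrium at which the features represent all the optimal Q-functions with a common shared block.

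For each agent define

$$n_t=F_t(X^*)-\bar F(X^*),\qquad u_t=\sum_{j\ge1}E\{n_{t+j}\mid\mathcal G_t\},\qquad d_t=n_t+u_t-u_{t-1}.$$

By (A1), the series converges geometrically and $u_t$ is bounded. Also $E\{d_t\mid\mathcal G_{t-1}\}=0$. In an exact problem, $u_t=0$ and $d_t=n_t$.

*Lemma 1:* Let

$$W_t=u_t+\sum_{k\ge0}c_{t,k}n_{t-k},\qquad m_t=\Delta_tW_t.\tag{6}$$

Then $\sum_{t=1}^T\big(F_t^\rho(X^*)-\bar F(X^*)-m_t\big)$ is bounded uniformly in $T$.

*Proof:* Put $b_t=u_t+\sum_kc_{t+1,k+1}n_{t-k}$, which is bounded. By (3),

$$W_t=b_t+\sum_k\rho_{t,k}n_{t-k}=d_t+b_{t-1}.$$

Apply $E_t$ to the first expression and $E_{t-1}$ to the second. This gives

$$m_t=\sum_k\rho_{t,k}E_tn_{t-k}+E_tb_t-E_{t-1}b_{t-1}.$$

The sum on the right differs from $F_t^\rho(X^*)-\bar F(X^*)$ by $\bar F(X^*)(\sum_k\rho_{t,k}-1)$. This also telescopes, since

$$\sum_k\rho_{t,k}-1=\sum_{k\ge1}c_{t,k}-\sum_{k\ge1}c_{t+1,k}.\qquad■$$

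*Proposition 1:* Let (A1)–(A3) hold, start all agents at $X^*$, and put $e_t=\mu^{-1/2}(X_t-X^*)$. As $\mu\to0$, the process $e_{\lfloor\tau/\mu\rfloor}$ converges weakly on bounded intervals to the solution of

$$de=Je\,d\tau+d\mathcal B,\qquad e(0)=0.$$

Here $\mathcal B$ is a Brownian motion with covariance $\sum_iK_iE\{m_0^im_0^{iT}\}K_i^T$.

*Proof:* Let $\zeta_t$ and $J_t$ be the value and the Jacobian of $\sum_iK_iF_t^{i,\rho}$ at $X^*$. They are bounded, stationary and ergodic, and $EJ_t=J$. Normalized partial sums of square-integrable stationary ergodic martingale differences converge weakly to Brownian motion [13, Theorem 18.3]. By Lemma 1, $\mathcal B_t^\mu=\sqrt\mu\sum_{k\le t}\zeta_k$ therefore converges to $\mathcal B$.

Fix $T$ and $r$. Consider times $t\le T/\mu$ up to the first time at which $|e_t|>r$. Induction and (A2) show that the local directions stay bounded and the disagreement among the $\bar\theta_t^i$ is $O(\mu)$. Taylor expansion of (5) gives

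$$e_t=e_{t-1}+\mu J_te_{t-1}+\sqrt\mu\,\zeta_t+O(\mu^{3/2}).$$

In particular, the increments of $e_t$ are $O(\sqrt\mu)$. Freezing $e_t$ on blocks of length $b$, we obtain

$$\limsup_{\mu\to0}E\max_t\Big|\mu\sum_{k\le t}(J_k-J)e_{k-1}\Big|\le rT\,E\Big|\frac1b\sum_{k=1}^b(J_k-J)\Big|.$$

The right side tends to zero as $b\to\infty$ by the ergodic theorem. Hence, uniformly up to the stopping time,

$$e_t=\mu\sum_{k\le t}Je_{k-1}+\mathcal B^\mu_t+o_P(1).$$

By Gronwall's inequality, the limit superior of the probability of exceeding $r$ tends to zero as $r\to\infty$. The solution of a linear integral equation depends continuously on its input, which completes the proof. ■

For random vectors $\psi=(\psi^1,\dots,\psi^N)$, define

$$\Sigma[\psi]=\sum_i\int_0^\infty e^{J\tau}K_iE\{\psi^i\psi^{iT}\}K_i^Te^{J^T\tau}d\tau .\tag{7}$$

By the *steady-state covariance* we mean the stationary covariance of the limit diffusion, $\Sigma_\rho=\Sigma[m_0]$. The same proof, with $\mathcal G_t$ in place of $\mathcal X_t$ and lag zero, gives $\Sigma_{\rm obs}=\Sigma[d_0]$ for the fully observed algorithm.

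### B. Reduction to Analytic Functions

For a profile, define

$$\Lambda(\rho)=\sup\Big\{\Big|\sum_{k\ge0}c_k\eta_k\Big|:\ H(z)=\sum_{k\ge0}\eta_kz^k,\ \ |H(z)|\le1\text{ for }|z|<1\Big\}.\tag{8}$$

The choice $H=1$ shows that $\Lambda(\rho)\ge1$.

*Lemma 2:* Let $d_t$ be any scalar linear functional of the martingale differences above, and let $\sigma=\|d_0\|$. Then

$$\Big\|\Delta_0\sum_kc_kd_{-k}\Big\|\le\Lambda(\rho)\sigma .$$

*Proof:* Denote the variable on the left by $m$, and assume $m\ne0$. Let $\varepsilon_t$ be the time shifts of $\varepsilon_0=m/\|m\|$. They are orthonormal, because $\varepsilon_t$ lies in the range of $\Delta_t$.

Put $\eta_k=E\{\varepsilon_0d_{-k}\}$, so that $\|m\|=\sum_kc_k\eta_k$. Since $\varepsilon_0$ is $\mathcal G_0$-measurable, $\eta_k=0$ for $k<0$. With $H(z)=\sum_k\eta_kz^k$ and $|z|<1$, it follows that

$$E\Big\{\sum_{t\ge0}z^t\varepsilon_t\ \sum_{j\ge0}\bar z^jd_j\Big\}=\frac{H(z)}{1-|z|^2}.$$

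The $d_j$ are orthogonal, so the Cauchy–Schwarz inequality bounds the modulus of the left side by $\sigma/(1-|z|^2)$. Thus $|H|\le\sigma$, and (8) applies. ■

For the converse, we turn an arbitrary finite martingale experiment into a learning problem.

*Lemma 3:* Let $(\chi_j,Y_j)_{j=1}^n$ be finitely valued random variables, with the $\chi_j$ real and not all zero. Assume that $E\{\chi_j\mid(\chi_l,Y_l)_{l<j}\}=0$ and that $(Y_1,\dots,Y_n)$ determines all the $\chi_j$. Put

$$\Delta'_j=E\{\cdot\mid Y_1,\dots,Y_j\}-E\{\cdot\mid Y_1,\dots,Y_{j-1}\}.$$

For any $\gamma$ and $\kappa$, there is an exact problem satisfying (A1)–(A3), with one agent, one action and one feature, that repeats this experiment in independent episodes. For every profile it has $\Sigma_\rho=\alpha\Sigma_{\rm obs}\,$, where $\Sigma_{\rm obs}\neq0$ and

$$\alpha=\frac{\sum_{j=1}^n\big\|\sum_{k=0}^{j-1}c_{j,k}\Delta'_j\chi_{j-k}\big\|^2}{\sum_{j=1}^n\|\chi_j\|^2}.\tag{9}$$

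The formula also holds for adaptive schedules whose weights $c_{j,k}$, $k<j$, at step $j$ of an episode depend only on that episode's $Y_1,\dots,Y_{j-1}$.

*Proof:* The states are a root and all histories $(\chi_l,Y_l)_{l\le j}$ of positive probability, $1\le j\le n$. At the root, the chain stays with probability $1/2$ and otherwise starts an episode. It then appends one pair per step, and returns to the root from depth $n$. The observation is $(j,Y_j)$ at depth $j$ and a special symbol at the root. Thus (A1) holds, and each depth $j\ge1$ has stationary probability $1/(n+2)$.

Set $V(\text{root})=1$. When $s'$ extends $s$ by $(\chi_j,Y_j)$, define

$$\gamma V(s')=V(s)-(1-\gamma)+\beta\chi_j/V(s).$$

For $\beta=0$ this gives $V\equiv1$, so $V$ is well defined and positive for small $\beta>0$. The return from a state $s$ of depth $n$ pays $V(s)-\gamma$, and every other transition pays $1-\gamma$. The rewards are therefore functions of the observation history. Take $\phi=V$ and $q^1=1$.

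At $(\theta,w)=(1,0)$, both components of $F_t$ equal $\beta\chi_j$ on entering depth $j$, and equal zero on entering the root. So this point is an exact equilibrium.

With $C=E\phi_t^2>0$, $B=E\{\phi_t\phi_{t-1}\}$ and $D=C-\gamma B$, the Jacobian is

$$J=-\begin{bmatrix}D&\gamma B\\ \kappa D&\kappa C\end{bmatrix}.\tag{10}$$

Since $|B|\le C$, we have $D>0$. The trace of $J$ is negative and its determinant is $\kappa D^2>0$, so (A3) holds.

Completed episodes are already known from the observations. They contribute nothing to (6) and are independent of the current episode. Hence $m_t=0$ at the root, while at depth $j$ both components of $m_t$ equal $\beta\sum_{k<j}c_{j,k}\Delta_j'\chi_{j-k}$. Averaging over the depths gives $E\{m_0m_0^T\}=\alpha E\{d_0d_0^T\}$, and (7) finishes the proof. ■

### C. Deterministic Lags

Let $\Gamma(\rho)$ be the least constant such that $\Sigma_\rho\preceq\Gamma(\rho)\Sigma_{\rm obs}$ in all exact problems satisfying (A1)–(A3), when all agents use the profile $\rho$.

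*Theorem 1:* For every profile, $\Gamma(\rho)=\Lambda(\rho)^2$. The value is approached already with one agent, one action and one feature, for any prescribed $\gamma$ and $\kappa$.

*Proof:* a) *Upper bound.* In an exact problem, $m_0=\Delta_0\sum_kc_kd_{-k}$. Lemma 2 gives $E\{m_0m_0^T\}\preceq\Lambda(\rho)^2E\{d_0d_0^T\}$ for each agent. The map (7) preserves this order.

b) *Lower bound.* Fix $\epsilon\in(0,1)$. There is a real polynomial $H=\sum_{k\le k_0}\eta_kz^k$, bounded by one on the disc, with

$$\lambda:=\sum_kc_k\eta_k>\Lambda(\rho)-\epsilon.$$

Indeed, take a near-maximizer in (8) and rotate it to make the sum positive. Replace it by $(H(z)+\overline{H(\bar z)})/2$, and then take a Fejér mean of high order.

Set $\eta_k=0$ outside $0\le k\le k_0$, and let $n>k_0$. The matrix $[\eta_{l-j}]_{l,j\le n}$ is a contraction, being a compression of multiplication by $H$ on the Hardy space $H^2$. Hence there are jointly Gaussian vectors $\chi,Y\in\mathbb R^n$, each standard normal, with $E\{Y_l\chi_j\}=\eta_{l-j}$.

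The matrix is lower triangular, so $\chi_j$ is independent of $(\chi_l,Y_l)_{l<j}$. Moreover, $\Delta_j'\chi_{j-k}=\eta_kY_j$. Therefore

$$\Big\|\sum_{k<j}c_k\Delta'_j\chi_{j-k}\Big\|^2=\lambda^2,\qquad k_0<j\le n.\tag{11}$$

Now quantize every coordinate by

$$[x]_r=\operatorname{sign}(x)\min\{r,2^{-r}\lfloor2^r|x|\rfloor\},\qquad r\in\mathbb N.$$

The variable $[\chi_j]_r$ has mean zero and is still independent of the earlier pairs. Append one final step with $\chi_{n+1}=0$ and with $Y_{n+1}$ listing all the $[\chi_j]_r$. Lemma 3 applies to this experiment.

As $r\to\infty$, we have $[\chi_j]_r\to\chi_j$ in $L^2$. For $l\le n$, the σ-algebras generated by $[Y_1]_r,\dots,[Y_l]_r$ increase to $\sigma(Y_1,\dots,Y_l)$. By martingale convergence, the corresponding conditional expectations converge in $L^2$. Equations (9) and (11) then yield

$$\liminf_{r\to\infty}\alpha\ge\frac{n-k_0}{n}\lambda^2 .$$

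Let $n\to\infty$ and $\epsilon\to0$. ■

Call a profile *safe* if $\Gamma(\rho)=1$.

*Corollary 1:*

a) For the fixed lag $L$,

$$\Gamma=G_L^2,\qquad G_L=\sum_{k=0}^L\binom{2k}{k}^2 16^{-k}.$$

Thus $\Gamma=1$ at lag zero, $\Gamma=25/16$ at lag one, and $\Gamma\sim\pi^{-2}\log^2L$ as $L\to\infty$.

b) A profile is safe if and only if

$$\Psi(\omega):=1+2\sum_{k\ge1}c_k\cos k\omega\ge0\quad\text{for all }\omega .$$

In particular, the uniform profile on $\{0,\dots,L\}$ and the geometric profiles $\rho_k=(1-\lambda)\lambda^k$, $0\le\lambda<1$, are safe.

c) A safe profile supported on $\{0,\dots,L\}$ has mean lag at most $L/2$. The uniform profile attains this value.

*Proof:* a) Here $c_k=1$ for $k\le L$, and $c_k=0$ otherwise. Landau's theorem [11] states that the maximum of $|\eta_0+\dots+\eta_L|$ over power series bounded by one on the disc is $G_L$, and that $G_L\sim\pi^{-1}\log L$.

b) For bounded analytic $H$,

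$$\mathcal L(H):=\sum_kc_k\eta_k=\frac1{2\pi}\int_{-\pi}^{\pi}H(e^{\mathrm i\omega})\Psi(\omega)\,d\omega .$$

The function $\Psi$ has mean one, so $\Psi\ge0$ implies $\Lambda(\rho)=1$.

Conversely, let $\Lambda(\rho)=1$, and let $P$ be a polynomial with $\operatorname{Re}P\ge0$ on the circle. For $\epsilon>0$,

$$1\ge|\mathcal L(e^{-\epsilon P})|=|1-\epsilon\mathcal L(P)+O(\epsilon^2)|.$$

Hence $\int\Psi\operatorname{Re}P\ge0$. Every nonnegative trigonometric polynomial is such a real part, and $\Psi$ is continuous, so $\Psi\ge0$. For uniform and geometric profiles, $\Psi$ is the Fejér and the Poisson kernel, respectively.

c) The mean lag is $(\Psi(0)-1)/2$. The values $\Psi(2\pi j/(L+1))$, $0\le j\le L$, are nonnegative and sum to $L+1$. This gives Fejér's inequality $\Psi(0)\le L+1$ [12]. ■

*Remark 1:* A geometric profile needs no stored window of observations. Let $\mathbf e$ denote the indicator vector of a transition, and compute

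$$\tau_t(s')=\sum_sP\{s_{t-1}=s\mid s_t=s',\mathcal X_t\}\big[\lambda\tau_{t-1}(s)+(1-\lambda)\mathbf e(s,a_{t-1},R_t,s')\big].$$

Then (2) is the average of (1) under the distribution $\sum_{s'}P\{s_t=s'\mid\mathcal X_t\}\tau_t(s')$. This is the forward smoothing recursion of online EM [14] with constant gain, and it uses only the joint posterior already computed in [1]. Safe smoothing with any mean lag is thus possible with memory independent of that mean.

### D. Data-Dependent Lags

Let $\Gamma_L^{\rm ad}$ be the least constant such that $\Sigma_\rho\preceq\Gamma^{\rm ad}_L\Sigma_{\rm obs}$ in all exact problems satisfying (A1)–(A3), for all adaptive schedules with maximal lag $L$.

The *variance rule* of [7], truncated at $L$, processes transition $j$ at the first time $t\le j+L$ at which

$$\operatorname{Var}\big(E\{\delta_j\phi_{j-1}\mid s_t,\mathcal X_t\}\mid\mathcal X_t\big)$$

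falls below a tolerance. If this does not happen, it processes the transition at time $j+L$. We use the rule with a scalar feature and evaluate $\delta_j$ at the equilibrium.

*Theorem 2:* For $L\ge1$,

$$\frac L4<\Gamma_L^{\rm ad}\le\frac14\big(\sqrt{L+1}+G_L\big)^2 .$$

Hence $\Gamma_L^{\rm ad}\sim L/4$. The lower bound is achieved by the variance rule with a suitable tolerance.

*Proof:* a) *Upper bound.* The weights $c_{0,k}\in[0,1]$ are $\mathcal X_{-1}$-measurable. For any scalar component, (6) therefore gives

$$m_0=\frac12\Delta_0\sum_{k=0}^Ld_{-k}+\sum_{k=0}^L\Big(c_{0,k}-\frac12\Big)\Delta_0d_{-k}.$$

By Lemma 2 and Landau's theorem, the first term has norm at most $G_L\sigma/2$. Stationarity and Bessel's inequality give

$$\sum_k\|\Delta_0d_{-k}\|^2=\sum_k\|\Delta_kd_0\|^2\le\sigma^2.$$

So the second term has norm at most $\sqrt{L+1}\,\sigma/2$. The same argument applies to every linear functional of $m_0$, and (7) gives the bound.

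b) *Lower bound.* Let $n=L+1$ and $0<\epsilon<1$. Take independent variables $Z_1,\dots,Z_n$, each equal to $1/\epsilon$ with probability $\epsilon^2/(1+\epsilon^2)$ and to $-\epsilon$ otherwise. They have mean zero and variance one. Let $M$ be an independent fair sign, and apply Lemma 3 to

$$\chi_j=MZ_j,\qquad Y_j=Z_j\ \ (j<n),\qquad Y_n=(Z_n,M).$$

The state records the $\chi_j$ of the current episode. From step $j$ until step $n-1$, the variance tested for transition $j$ is therefore $\beta^2Z_j^2$, and at step $n$ it is zero. With tolerance $\beta^2$, transition $j<n$ is processed at once if $Z_j<0$, and at step $n$ if $Z_j>0$.

Only step $n$ contributes to the numerator of (9). Writing $Z^+=\max(Z,0)$, we get

$$\alpha=\frac{E\big(\sum_{j\le L}Z_j^++Z_n\big)^2}{L+1}=\frac1{L+1}\Big(\frac L{1+\epsilon^2}+\frac{L(L-1)\epsilon^2}{(1+\epsilon^2)^2}+1\Big).$$

As $\epsilon\to1$, this tends to $L/4+1/(L+1)$. ■

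In this example the true updates tend to cancel. The stopping rule waits only for those with the same hidden sign, and so destroys the cancellation.

### E. Inexact Approximation

Put $\Sigma_u=\Sigma[u_0]$ and $|\rho|_2^2=\sum_k\rho_k^2$. The matrix $\Sigma_u$ does not depend on the profile, and it vanishes in exact problems.

*Theorem 3:* Let (A1)–(A3) hold. For every profile and every vector $v$,

$$\sqrt{v^T\Sigma_\rho v}\le\Lambda(\rho)\sqrt{v^T\Sigma_{\rm obs}v}+|\rho|_2\sqrt{v^T\Sigma_uv}.\tag{12}$$

For every finitely supported profile, there is a problem satisfying (A1)–(A3) with $\Sigma_{\rm obs}=0$ and $\Sigma_\rho=|\rho|_2^2\Sigma_u\ne0$.

*Proof:* Substituting $n_t=d_t-u_t+u_{t-1}$ into (6) gives

$$m_0=\Delta_0\sum_kc_kd_{-k}+\sum_k\rho_k\Delta_0u_{-k-1}.\tag{13}$$

For any scalar linear functional, Lemma 2 bounds the first term. By the Cauchy–Schwarz and Bessel inequalities, the second has norm at most

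$$|\rho|_2\Big(\sum_k\|\Delta_{k+1}u_0\|^2\Big)^{1/2}\le|\rho|_2\|u_0\|.$$

Apply these bounds to the functionals $v^Te^{J\tau}K_i$. Minkowski's inequality in (7) then yields (12).

For the second claim, let $\rho$ be supported on $\{0,\dots,L\}$. Use one agent with $q^1=1$ and one action, and let the observations $y_t$ be independent fair signs. Take

$$s_t=(y_t,\dots,y_{t+L+2}),\qquad R_t=1,\qquad f_t=\sum_k\rho_ky_{t+k+1},\qquad \phi_t=f_t-f_{t+1}.$$

At $(\theta,w)=(0,0)$, both components of $F_t$ equal $f_{t-1}-f_t$, which has mean zero. The Jacobian has the form (10), so (A3) holds.

Componentwise, $u_t=f_t$, $d_t=0$ and $\|u_0\|=|\rho|_2$. Since $\Delta_0f_{-k-1}=\rho_ky_0$, equation (13) gives $m_0=|\rho|_2^2y_0$. The claim follows from (7). ■

*Remark 2:* Without exactness, no finitely supported profile admits a multiplicative bound, including the lag-zero profile. For the uniform profile, however, $\Lambda(\rho)=1$ and $|\rho|_2=(L+1)^{-1/2}$. In any fixed problem, its excess standard deviation over full observation is thus at most $O(L^{-1/2})$. No filter stability assumption is needed.

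## VI. Example

The effect is visible with eleven states. In Lemma 3, take $n=3$, let $\chi_1,\chi_2$ be independent fair signs, and let $\chi_3=0$. The agent first sees nothing, then sees $Y_2=\chi_1+\chi_2$, and finally sees $Y_3=(\chi_1,\chi_2)$. Then

$$\Delta_2'\chi_1=\Delta_2'\chi_2=\tfrac12(\chi_1+\chi_2),\qquad \Delta'_3\chi_1=-\Delta'_3\chi_2=\tfrac12(\chi_1-\chi_2).$$

By (9), $\Sigma_\rho=\alpha\Sigma_{\rm obs}$ with $\alpha=\frac14[(1+c_1)^2+(c_1-c_2)^2]$.

| Profile | $\alpha$ |
|---|---|
| Lag 0 | $1/4$ |
| Lag 1 | $5/4$ |
| Any fixed lag $\ge2$ | $1$ |
| Uniform on $\{0,1\}$ | $5/8$ |

Ratios below one are possible because the agent substitutes its known model for data. Moving from lag zero to lag one divides the mean-square reconstruction error of the updates by three. It also multiplies the steady-state covariance by five, making it larger than under full observation. Giving the two lags equal weight removes this excess, as Corollary 1 guarantees.
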